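# Data Valuation from Small Coalitions in Federated Learning: The Optimal Size of Key Combinations

Claude

*Autonomous unpublished manuscript*

## Abstract

Computing Shapley values in federated learning (FL) calls for retraining on coalitions of every size. Wei et al. observed that a few small coalitions, which they call *key combinations*, often account for almost all of the value. We determine how much small coalitions reveal. Consider federated ridge regression with $n$ clients, ridge parameter $\lambda$, and arbitrary bounded data in any dimension. The best worst-case error attainable from the utilities of coalitions with at most $k$ clients is $e^{-\Theta(\lambda k)}\ln(n/k)/n$, up to a factor polynomial in $1/\lambda$. Hence coalitions of size $\Theta(\lambda^{-1}\ln\frac1{\lambda\varepsilon})$ are necessary and sufficient for error $\varepsilon\ln(n/k)/n$. The upper bound reweights small coalitions instead of discarding large ones, and its exponential convergence extends to FedAvg on analytic nonconvex models. The lower bound constructs two federations with different Shapley values whose utilities agree exactly on every small coalition.

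## I. Introduction

Federated learning (FL) lets data providers train a model together while keeping their records private. To pay them, a federation must measure what each dataset contributes. The usual measure is the *Shapley value* (SV) [2], [3], which depends on the models trained by all $2^n$ coalitions of clients.

Approximations come in two kinds. *(i) Gradient-based methods* [4], [9] replace retrained models by surrogates. *(ii) Sampling-based methods* [3], [5] retrain on random coalitions, which typically contain a constant fraction of the clients.

Wei, Tong, Zhou, He and Xu [1] found empirically that small coalitions dominate the SV. Their algorithm IPSS prunes all the others. This *key combinations* phenomenon suggests that valuation never needs to convene a large coalition. The evidence for it has two limitations.

*- Limitation 1: No guarantee for differing clients.* The analysis in [1] concerns expected values in linear regression with identically distributed clients. All these expected values are equal. When clients differ, pruning can miss almost all of the SV (Example 1).

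*- Limitation 2: No account of the necessary size.* It is not known how large key combinations must be. The answer could depend on the number of clients, the dimension, or the conditioning of the problem.

We resolve both for federated ridge regression. Let $\mathcal E(n,k,\lambda)$ be the least worst-case error of any valuation that sees only the utilities of coalitions with at most $k$ clients. We prove that there are absolute constants $c,C>0$ such that, for all $0<\lambda\le\frac12$, $k\ge1$ and $n\ge Ck$,

$$
c\,\lambda^{-1}e^{-C\lambda k}\,\frac{\ln(n/k)}{n}\;\le\;\mathcal E(n,k,\lambda)\;\le\;C\,\lambda^{-5}e^{-c\lambda k}\,\frac{\ln(n/k)}{n}. \tag{1}
$$

The scale $1/\lambda$ is not the one suggested by optimization. By Chebyshev approximation, the trained model is close to a polynomial of degree roughly $\lambda^{-1/2}$ in the aggregation weights. A polynomial utility of degree $q$ is determined by coalitions of size at most $q$. The lower bound in (1) shows that this acceleration does not carry over to valuation.

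Our contributions are as follows.

- We give a valuation rule that uses only small coalitions, with weights independent of the data.
- We prove that its error decays exponentially in $\lambda k$, with no distributional assumption and no dependence on the dimension. We extend exponential convergence to analytic FL algorithms.
- We prove a matching exponent for every valuation method, even one given all small-coalition utilities with infinite precision.

Sec. II states the problem. Sec. III presents the rule and Sec. IV bounds its error. Sec. V proves the lower bound. Sec. VI discusses earlier work and Sec. VII concludes.

## II. Problem Statement

### A. Preliminary and Problem Definition

Let $N=\{1,\dots,n\}$. Vectors carry the Euclidean norm and matrices the spectral norm. All constants, including those in $O(\cdot)$, are absolute.

**Definition 1 (Federated ridge regression).** Client $i$ holds a design matrix $X_i$ and labels $y_i$. The test set is $(X_0,y_0)$. Rows are scaled so that $\|X_i\theta-y_i\|^2$ is a mean squared error, and we assume $\|X_i\|,\|y_i\|\le1$ for $0\le i\le n$. The numbers of rows and features are arbitrary. For $0<\lambda\le\frac12$, coalition $S$ trains

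$$
\theta_S=\arg\min_\theta\ \frac1{|S|}\sum_{i\in S}\|X_i\theta-y_i\|^2+\lambda\|\theta\|^2,\qquad \theta_\emptyset=0 .
$$

Its utility is $U(S)=u(\theta_S)$, where $u(\theta)=-\|X_0\theta-y_0\|^2$.

With $A_i=X_i^\top X_i+\lambda I$ and $b_i=X_i^\top y_i$, we have

$$
\lambda I\preceq A_i\preceq2I,\quad \|b_i\|\le1,\quad \theta_S=\Big(\sum_{i\in S}A_i\Big)^{-1}\sum_{i\in S}b_i,\quad\|\theta_S\|\le1/\lambda. \tag{2}
$$

**Definition 2 (Shapley value).** Let $\phi_{i,j}$ be the average of $U(S\cup\{i\})-U(S)$ over $S\subseteq N\setminus\{i\}$ with $|S|=j$. The SV of client $i$ is $\phi_i=\frac1n\sum_{j=0}^{n-1}\phi_{i,j}$.

**Definition 3 (Valuation from key combinations).** A *$k$-local valuation* maps the utilities $(U(S))_{|S|\le k}$ to an estimate $\hat\phi\in\mathbb R^n$. We define $\mathcal E(n,k,\lambda)$ as the infimum, over these maps, of the supremum of $\max_i|\hat\phi_i-\phi_i|$ over all instances of Definition 1.

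### B. Pruning Large Coalitions

For $\sigma\in\mathbb R^n$, let $\bar\sigma_S$ be its mean over $S$, with $\bar\sigma_\emptyset=0$.

**Lemma 1.** *If $\sum_i\sigma_i=0$, the game $S\mapsto\bar\sigma_Sf(|S|)$ has Shapley values $\frac{\sigma_i}{n-1}\sum_{j=1}^{n-1}f(j)/j$.*

*Proof.* Among coalitions of size $j$, the mean of $\bar\sigma_S$ is $\frac{\sigma_i(n-j)}{j(n-1)}$ over those containing $i$, and $-\frac{\sigma_i}{n-1}$ over the others. The difference is $\frac{n\sigma_i}{j(n-1)}$. Group the terms of Definition 2 by coalition size and use $\bar\sigma_N=0$. ∎

**Example 1.** Take one feature, $X_i=X_0=y_0=1$, and labels $y_i=\sigma_i\in\{\pm1\}$ summing to zero. Then $U(S)=-1+2a\bar\sigma_S-a^2\bar\sigma_S^2$ with $a=1/(1+\lambda)$. The last term treats all clients alike and vanishes at $N$ and $\emptyset$. So $\phi_i=2a\sigma_iH_{n-1}/(n-1)$, where $H_j$ is the harmonic number.

Pruning returns $\frac1n\sum_{j<k}\phi_{i,j}$. By the proof of Lemma 1, its component along $\sigma$ is at most $H_k/H_{n-1}$ times that of $\phi$. Its relative $\ell_2$ error is therefore at least $1-H_k/H_{n-1}$. This exceeds $70\%$ for $k=2$ and $n=100$, and tends to $1$ for every fixed $k$. The unseen strata contribute $\Theta(\ln(n/k)/n)$ per client, which explains the unit in (1).

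## III. Extrapolation based Framework

Fix a client $i$ and put $m=n-1$. For $0<s<m$, let $S$ contain each other client independently with probability $p=s/m$. Define

$$
g_i(s)=\sum_{j=0}^{m}\Pr(|S|=j)\,\phi_{i,j},\qquad \hat g_i(s)=\sum_{j<k}\Pr(|S|=j)\,\phi_{i,j}.
$$

Each probability integrates to $1/n$ over $p\in[0,1]$. This gives Owen's formula [10], $\phi_i=\frac1m\int_0^mg_i(s)\,ds$.

**Main Idea.** We will show that $s\,g_i(s)$ is close to a polynomial in $1/s$. The rule fits this polynomial where coalitions are small and integrates it where they are large.

> **Algorithm 1: Extrapolated Key Combinations**
>
> **Input:** the utilities of coalitions of size at most $k$, and an order $R$.
>
> 1. Choose $s_0,\dots,s_{2R-1}$ with reciprocals equally spaced from $4/k$ to $8/k$.
> 2. For each $i$, find the polynomial $\hat P_i$ of degree less than $2R$ with $\hat P_i(1/s_\nu)=s_\nu\,\hat g_i(s_\nu)$ for all $\nu$.
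> 3. Return $\displaystyle\hat\phi_i=\frac1m\int_0^{k/8}\hat g_i(s)\,ds+\frac1m\int_{k/8}^m\hat P_i(1/s)\,\frac{ds}s$.

**Remarks.** The output has the form $\sum_{j<k}w_j\phi_{i,j}$, with signed weights depending only on $n,k,R$. It therefore has the null-player, symmetry and additivity properties required in [1].

**Lemma 2.** *Let $n\ge2k$ and $\kappa\ge1$, and let all marginal contributions be at most $B$ in absolute value. Suppose that for every $R\ge1$ some polynomial $P$ of degree less than $2R$ satisfies*

$$
|s\,g_i(s)-P(1/s)|\le Bs^2(\kappa R/s)^{R/2}\qquad(4\kappa R\le s<m). \tag{3}
$$

*If $R=\lfloor k/(8e^{12}\kappa)\rfloor\ge4$, then $|\hat\phi_i-\phi_i|=O(Bk^2e^{-R})\ln(n/k)/n$.*

*Proof.* Put $\epsilon=Bk^2e^{-6R}$. Since $R\ge4$, the right side of (3) is nonincreasing in $s$, and it is at most $\epsilon$ for $s\ge k/8$. For $s\le k/4$,

$$
|g_i(s)-\hat g_i(s)|\le Bs^k/k!\le B(e/4)^k\le Be^{-6R}.
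$$

Hence $|\hat P_i-P|\le2\epsilon$ at the nodes. With $q=2R-1$, the absolute values of the Lagrange basis polynomials on $[0,8/k]$ sum to at most

$$
\sum_{\nu=0}^q\frac{(2q)^q}{\nu!\,(q-\nu)!}\le(4e)^q\le e^{5R}.
$$

Thus $|\hat P_i(1/s)-s\,g_i(s)|\le3e^{5R}\epsilon$ for $s\ge k/8$. Integrating, the error is at most $\frac1m\big(kBe^{-6R}+3e^{5R}\epsilon\ln(8m/k)\big)$. ∎

## IV. Theoretical Analysis of the Algorithm

For $x\ne i$, let $Z_x=(\mathbb 1[x\in S]-p)/s$. Let $\delta\in\{0,1\}$ record whether client $i$ joins $S$.

**Observation.** We have $Z_x=\mathbb 1[x\in S]/s-1/m$ and $\mathbb E(\mathbb 1[x\in S]/s)^q=s^{1-q}/m$ for $q\ge1$. Take a polynomial of degree at most $2R$ in the $Z_x$ and $\delta/s$, with coefficients independent of $s$. By independence, its expectations for $\delta=1$ and $\delta=0$ differ by $P(1/s)/s$ for some $P$ of degree less than $2R$. To prove (3), it is enough to approximate the expected utility by the expectation of such a polynomial.

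### A. Federated Ridge Regression

Let $\bar A$ and $\bar b$ be the means of $A_x$ and $b_x$ over $x\neq i$. Put

$$
G_x=\bar A^{-1/2}A_x\bar A^{-1/2},\qquad K=\sum_{x\ne i}Z_xG_x+\frac\delta sG_i .
$$

Then $0\preceq G_x\preceq\frac2\lambda I$ for every client, and $\sum_{x\ne i}G_x=mI$. In high dimension, $\|K\|$ need not be small. However, $K$ is small on polynomials of low degree. Write $\|v\|_{L^2}^2=\mathbb E\|v\|^2$.

**Lemma 3.** *Let $\beta=2/(\lambda s)$. If $v$ is a vector-valued polynomial of degree at most $r$ in the $Z_x$, and $(r+1)\beta\le1$, then $\|Kv\|_{L^2}\le3\sqrt{(r+1)\beta}\,\|v\|_{L^2}$.*

*Proof.* Write $Z_x=a\chi_x$ with $a=\sqrt{p(1-p)}/s$. The products $\chi_T=\prod_{x\in T}\chi_x$ are orthonormal, and $Z_x\chi_x=a+\frac{1-2p}s\chi_x$. If $v=\sum_Tv_T\chi_T$, the coefficient of $\chi_T$ in $Kv$ is

$$
a\sum_{x\in T}G_xv_{T\setminus\{x\}}+a\sum_{x\notin T\cup\{i\}}G_xv_{T\cup\{x\}}+\Big(\frac{1-2p}s\sum_{x\in T}G_x+\frac\delta sG_i\Big)v_T .
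$$

By Cauchy–Schwarz, the squared norms of the first terms sum to at most

$$
a^2(r+1)\sum_T\sum_{x\ne i}\|G_xv_T\|^2\le a^2(r+1)\frac{2m}\lambda\|v\|_{L^2}^2\le(r+1)\beta\|v\|_{L^2}^2 .
$$

The second operator is the adjoint of the first, so it obeys the same bound. The third has norm at most $(r+1)\beta$. ∎

**Theorem 1.** *For $n\ge2k$, we have $\mathcal E(n,k,\lambda)\le C\lambda^{-5}e^{-c\lambda k}\ln(n/k)/n$.*

*Proof.* We verify (3) with $\kappa=36/\lambda$. Let $s\ge4\kappa R$. The model $\theta$ trained by $S$, together with $i$ if $\delta=1$, solves $\hat A\theta=\hat b$, where

$$
\hat A=\bar A^{1/2}(I+K)\bar A^{1/2},\qquad \hat b=\bar b+\sum_{x\ne i}Z_xb_x+\frac\delta sb_i .
$$

Put $w=\bar A^{-1/2}\hat b$, so that $\|w\|_{L^2}\le3\lambda^{-1/2}$. Define

$$
\tilde\theta=\bar A^{-1/2}\sum_{r<R}(-K)^rw .
$$

On polynomials of degree at most $R$, Lemma 3 bounds $K$ by $\sqrt{\kappa R/s}\le\frac12$. Therefore $\|\tilde\theta\|_{L^2}\le6/\lambda$, and

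$$
\|\hat b-\hat A\tilde\theta\|_{L^2}=\|\bar A^{1/2}K^Rw\|_{L^2}\le5\lambda^{-1/2}(\kappa R/s)^{R/2}.
$$

For a nonempty coalition, $\hat A\succeq\frac\lambda sI$. For the empty coalition, $\hat b=0$ and $\tilde\theta=\theta=0$. Hence $\|\theta-\tilde\theta\|_{L^2}\le5s\lambda^{-3/2}(\kappa R/s)^{R/2}$.

Since $|u(\theta)-u(\tilde\theta)|\le\|\theta-\tilde\theta\|(\|\theta\|+\|\tilde\theta\|+2)$, Cauchy–Schwarz gives

$$
\mathbb E|u(\theta)-u(\tilde\theta)|\le40s\lambda^{-5/2}(\kappa R/s)^{R/2}.
$$

The Observation applies to $u(\tilde\theta)$ and yields (3) with $B=80\lambda^{-5/2}$. This $B$ also bounds the marginal contributions. When $\lambda k$ exceeds a constant, Lemma 2 proves the theorem, because $k^2e^{-R}=O(\lambda^{-2}e^{-c\lambda k})$.

For smaller $\lambda k$, use pruning. The identity

$$
\theta_{S\cup\{i\}}-\theta_S=\Big(\sum_{x\in S\cup\{i\}}A_x\Big)^{-1}(b_i-A_i\theta_S)
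$$

gives $|\phi_{i,j}|=O(\lambda^{-3})/(j+1)$. The pruned strata thus contribute $O(\lambda^{-3})\ln(n/k)/n$. ∎

**Remarks.** The proof uses the training data only through (2). It therefore also covers unequal aggregation weights and unregularized least squares, whenever the weighted local problems satisfy (2).

**Time Complexity Analysis.** The small coalitions need not be enumerated. The proof of Lemma 2 gives $\sum_j|w_j|=O(ke^{5R})\ln(n/k)/n$. Sample $j$ in proportion to $|w_j|$, and then a uniform coalition of size $j$. For $k=\Theta(\lambda^{-1}\ln\frac1{\lambda\varepsilon})$, Hoeffding's inequality shows that $(\lambda\varepsilon)^{-O(1)}\ln n$ trainings per client suffice. With probability at least $1-1/n$, sampling then adds at most $\varepsilon\ln(n/k)/n$ to every client's error.

### B. Beyond Linear Models

**Definition 4 (Analytic utility).** Let $0<\rho\le1$. A utility is *$\rho$-analytic* if $|U(\emptyset)|\le1$ and $U(S)=F(\mathbb 1_S/|S|)$ for $S\ne\emptyset$. Here $F$ is holomorphic on the points of $\mathbb C^n$ at $\ell_1$-distance less than $\rho$ from the probability simplex. It is bounded by $1$ there and real at real points.

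**Example 2.** FedAvg [17] runs $\theta\leftarrow\sum_iw_i\Phi_i(\theta)$ for $T$ rounds, where $\Phi_i$ is a deterministic local update. Let $\Theta$ contain the iterates for all probability vectors $w$. Suppose that on the complex $r$-neighborhood of $\Theta$, the $\Phi_i$ are holomorphic, bounded by $b$ and $\Lambda$-Lipschitz. Suppose also that the test metric is holomorphic and bounded by $1$ there.

Perturbing $w$ by less than $\rho$ moves the iterates by amounts $d_t$ with $d_{t+1}<\Lambda d_t+\rho b$. So the utility is $\rho$-analytic with $\rho=\min\{1,\ r/(b\sum_{t<T}\Lambda^t)\}$, which is independent of $n$. After rescaling the test loss, this covers tanh networks trained by gradient steps with squared loss on bounded data.

**Theorem 2.** *Let $U$ be $\rho$-analytic, $k\ge C\rho^{-2}$ and $n\ge2k$. Algorithm 1 with a suitable $R=\Theta(\rho^2k)$ has error at most $C\rho^{-4}e^{-c\rho^2k}\ln(n/k)/n$ for every client.*

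*Proof.* Let $w\ge0$ have coordinate sum at least $\frac14$. The function $F(w/\sum_xw_x)$ is holomorphic and bounded by $1$ on the $\ell_1$-ball of radius $\rho/20$ about $w$. By Cauchy's estimate, its partial derivatives of order $q$ are at most $(20q/\rho)^q$.

Choose a smooth cutoff $\psi$ equal to $0$ below $\frac14$ and $1$ above $\frac12$, with $|\psi^{(q)}|\le O(R)^q$ for $q\le2R$. A step function convolved with $2R$ smooth bumps of width $1/(8R)$ will do. Put $G(w)=\psi(\sum_xw_x)F(w/\sum_xw_x)$. On the nonnegative orthant,

$$
|\partial^\alpha G|\le\Gamma^{|\alpha|}\quad(|\alpha|\le2R),\qquad\Gamma=O(R/\rho).
$$

Let $w_x(t)=1/m+tZ_x$ for $x\ne i$, let $w_i(t)=t\delta/s$, and put $H(t)=\mathbb E\,G(w(t))$. Since $\Pr(|S|<s/2)\le e^{-s/8}$, the expected utility differs from $H(1)$ by at most $2e^{-s/8}\le2(4R/s)^{R/2}$.

The Observation applies to the Taylor polynomial of $H$ of degree $R-1$. To bound the remainder, expand $H^{(R)}(t)/R!$ over multi-indices $|\alpha|=R$. Whenever $\alpha_x=1$ for some $x\ne i$, subtract from $\partial^\alpha G$ its value at $Z_x=0$. This preserves the expectation, since $\mathbb EZ_x=0$, and it introduces a factor at most $\Gamma|Z_x|$.

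Also $\mathbb E|Z_x|^q\le p/s^q$ for $q\ge2$. The remainder is therefore at most the coefficient of $y^R$ in

$$
e^{y\Gamma/s}\Big(1+\frac{py\Gamma^2}{s^2}+p\sum_{q\ge2}\frac{(y\Gamma/s)^q}{q!}\Big)^m .
$$

For $1\le y\le s/\Gamma$, this coefficient is at most $y^{-R}\exp(1+2y^2\Gamma^2/s)$. When $s\ge CR/\rho^2$, we may take $y=\sqrt{Rs}/\Gamma$. This gives $e^{2R+1}(\Gamma^2/(Rs))^{R/2}$. So (3) holds with $B=2$ and $\kappa=O(\rho^{-2})$, and Lemma 2 finishes the proof. ∎

## V. The Matching Lower Bound

**Main Idea.** We build a quadratic function of the trained model that depends only on the coalition size. It is exactly zero up to size $k$ and positive beyond size $Ck$. Since the valuer sees exact utilities, all $k$ zeros must be exact. A constant-factor loss per zero would leave a signal of only $e^{-O(k)}$. We arrange that the first $M$ zeros cost $e^{O(\sqrt{LM})}$, where $L=O(1+\lambda k)$. Iterating over increasing $M$ then reduces the total loss to $e^{O(L)}$.

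Below, $j$ is the coalition size, $z=j/k$, and $(j)_\ell=j(j-1)\cdots(j-\ell+1)$.

### A. Federations Built from Trees

**Definition 5 (Template).** A *template* is a finite tree of depth at most $k$ with root $o$. Each other node $a$, of depth $\ell$ and with parent $a^-$, carries numbers $0<\tau_a\le\ell/(4\lambda)$ and $\omega_a>0$. The $\omega_c$ of the children $c$ of any node sum to at most $1/k$. We write $\Omega_a$ for the product of the $\omega$'s on the path from $o$ to $a$.

A template defines a federation. Its features are the pairs $(a,T)$, where $T\subseteq N$ and $|T|$ is the depth of $a$. We describe design rows as linear forms in $\theta$. Client $i$ has the row $\sqrt\lambda\,\theta_{o,\emptyset}$, with a label $\sigma_i\in[-1,1]$. For each feature $(a,T)$ with $i\in T$ and $|T|=\ell$, it also has the row

$$
\sqrt{\lambda\tau_a/\ell}\,\Big(\theta_{a,T}-\sqrt{\ell\omega_a}\,\theta_{a^-,\,T\setminus\{i\}}\Big),
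$$

with label $0$. A feature with $i\in T$ appears once, as a first term. A feature with $i\notin T$ appears as a second term, once per child. So $\|X_i\|^2\le\frac12+\lambda\le1$.

For a nonroot node $a$ of depth $\ell\le j$, define recursively

$$
v_a=1+(j-\ell)\sum_c\omega_cr_cv_c,\qquad r_a=\frac1{1+jv_a/\tau_a}. \tag{4}
$$

The sum runs over the children of $a$ and is omitted when $j=\ell$. Then put

$$
h_o=\Big(1+\frac j2\sum_c\omega_cr_cv_c\Big)^{-1},\qquad h_a=r_ah_{a^-},
$$

where this sum runs over the children of $o$. Set $h_a=0$ at depths greater than $j$.

**Lemma 4.** *If $|S|=j\ge1$, then $\theta_S=\frac{\bar\sigma_S}{2\sqrt\lambda}\vartheta$, where $\vartheta_{a,T}=\sqrt{|T|!\,\Omega_a}\;h_a\,\mathbb 1[T\subseteq S]$.*

*Proof.* The objective is strictly convex, so we check the normal equations. Rows of clients in $S$ link a feature with $T\not\subseteq S$ only to other such features, and $\vartheta$ vanishes on all of them. For $T\subseteq S$ and $a\ne o$, the equation reduces to

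$$
\tau_a(h_a-h_{a^-})+(j-\ell)\sum_c\tau_c\omega_c(h_a-h_c)+jh_a=0 .
$$

At the root it reduces to $\sum_c\tau_c\omega_c(h_o-h_c)+2h_o=2$. Both follow from the definitions, since $\tau_a(h_{a^-}-h_a)=jv_ah_a$. ∎

For nodes $a,a'$ of the same depth $\ell$, put

$$
\mu_{aa'}(j)=\sum_T\vartheta_{a,T}\vartheta_{a',T}=(j)_\ell\sqrt{\Omega_a\Omega_{a'}}\,h_ah_{a'} .
$$

A *score* is a function $\sum Q_{aa'}\mu_{aa'}$, where $Q$ is symmetric and pairs only nodes of equal depth. It is a quadratic form in $\vartheta$ of norm $\|Q\|$, which we call its *cost*. Finite sums of scores from different templates are also called scores, and their costs add. The one-node template gives the constant score $1$.

Since $r_c\le1$, equation (4) gives $\sum_cv_c\mu_{cc}\le(v_a-1)\mu_{aa}$. By induction, for every nonroot node $a$,

$$
\sum_{a'\text{ strictly below }a}\mu_{a'a'}\le(v_a-1)\mu_{aa}. \tag{5}
$$

### B. A Norm for Exact Cancellation

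For $1\le\ell\le k$, let $\mathcal A_\ell$ be the space of functions on $\{\ell,\dots,k\}$, and put $\mathcal A_{k+1}=\{0\}$. Each $g\in\mathcal A_\ell$ has a unique expansion $g=\sum_{q=0}^{k-\ell}c_q(j-\ell)_q$. For a real *radius* $J\in[4k,8k]$, define

$$
\|g\|_{\ell,J}=\sum_q|c_q|\,(J-\ell)_q .
$$

For a polynomial $P=\sum_qc_qz^q$, write $|P|_8=\sum_q|c_q|8^q$.

**Lemma 5.**

*(a) The norm is submultiplicative and nondecreasing in $J$. Restriction to $\mathcal A_{\ell+1}$ does not increase it. Moreover, $\|P\|_{\ell,J}\le|P|_8$.*

*(b) Write $g=g(\ell)+(j-\ell)\tilde g$ with $\tilde g\in\mathcal A_{\ell+1}$. Then $\|g\|_{\ell,J}=|g(\ell)|+(J-\ell)\|\tilde g\|_{\ell+1,J}$.*

*(c) Let $P(z)$ be real of degree $p$, with leading coefficient at least $1$ and all roots in $|z|\le1$. Let $\|\Xi\|_{\ell,J}\le\frac12$. Every $g\in\mathcal A_\ell$ can be written as $g=(P+\Xi)g'+Y$, where $Y$ is a polynomial of degree less than $p$, and*

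$$
\|g'\|_{\ell,J}\le2\|g\|_{\ell,J},\qquad|Y|_8\le2\cdot9^p\|g\|_{\ell,J}.
$$

*Proof.* For (a), use the identities

$$
(x)_q(x)_{q'}=\sum_b\binom qb\binom{q'}b\,b!\,(x)_{q+q'-b},\qquad (x)_q=(x-1)_q+q(x-1)_{q-1}.
$$

Their coefficients are nonnegative, and so is every term at $x=J-\ell\ge3k$. Terms of too high a degree vanish on the domain and are dropped. Finally, $\|1\|_{\ell,J}=1$ and $\|z\|_{\ell,J}\le8$. Part (b) follows from the definition.

For (c), identify $g$ with its expansion, allow complex coefficients, and let $|\zeta|\le1$. Each factor of $(j-\ell)_q$ has modulus at most $2k$ at $j=k\zeta$ and is at least $3k$ at $j=J$. Hence $|g(k\zeta)|\le\|g\|$. Replace the factors by their values at $k\zeta$ one at a time, starting from the last. The resulting telescoping sum gives

$$
\Big\|\frac{g-g(k\zeta)}{z-\zeta}\Big\|\le\frac13\sum_{b\ge0}\Big(\frac23\Big)^b\|g\|=\|g\| .
$$

Dividing by the $p$ linear factors of $P$ in turn gives $g=Pg_1+Y_1$, with $\|g_1\|\le\|g\|$ and $|Y_1|_8\le9^p\|g\|$. The defect $g-(P+\Xi)g_1-Y_1=-\Xi g_1$ has at most half the norm of $g$. Repeat on the defect and sum. ∎

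### C. One Round of Cancellation

Let $L=\min\{k,\lceil128\lambda k\rceil\}$. Our templates begin with a path $o=0,1,\dots,L$, called the *stem*, with

$$
\tau_\ell=\frac{\ell k}{4L},\qquad\omega_\ell=\frac1{8k}.
$$

If $L=k$, we use the stem alone. Otherwise, for $J\in[4k,8k]$ and $L<M\le k$, the template $\mathcal T(J,M)$ attaches two things to node $L$:

- **Leaves** $a_1,\dots,a_{2L}$, with $\tau_{a_\nu}=\beta_\nu k$ and $\omega_{a_\nu}=\eta/k$, where $\beta_\nu=16+8\nu/L$.
- **A branch** $L+1,\dots,M$, with $\tau_\ell=32k\ell/L$ and $\omega_{L+1}=\eta/k$. For $\ell>L$ it has $\omega_{\ell+1}=(1-\gamma_\ell)^3/(J-\ell)$, where $\gamma_\ell=\frac12\sqrt{L/\ell}$.

Here $\eta=e^{-C_1L}\le1/(2L+1)$, with $C_1$ fixed below. These choices satisfy Definition 5.

**Bounds on the branch.** We claim that $\|v_\ell\|_{\ell,J}\le1/\gamma_\ell$. Since $\|j/\tau_\ell\|_{\ell,J}\le\gamma_\ell^2$, the claim at $\ell$ implies

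$$
\|r_\ell^{\pm1}\|_{\ell,J}\le(1-\gamma_\ell)^{-1}\le e^{2\gamma_\ell}. \tag{6}
$$

The claim holds at $\ell=M$, where $v_M=1$. For the downward step, note that $\gamma_\ell/\gamma_{\ell+1}\le1+\frac1{2\ell}\le1+\gamma_\ell$. By (4) and Lemma 5(b),

$$
\|v_\ell\|_{\ell,J}\le1+\frac{(1-\gamma_\ell)^3}{\gamma_{\ell+1}(1-\gamma_{\ell+1})}\le1+\frac{(1-\gamma_\ell)^2(1+\gamma_\ell)}{\gamma_\ell}\le\frac1{\gamma_\ell}.
$$

We will also use $\sum_{\ell\le M}\gamma_\ell\le\sqrt{LM}$.

A leaf has $v_{a_\nu}=1$ and $r_{a_\nu}=\beta_\nu/(z+\beta_\nu)$, of norm at most $2$. Put $t=k\sum_c\omega_cr_cv_c$, summing over the children of node $L$. Then $\|t\|_{L+1,J}\le10L\eta$.

**Bounds on the stem.** Put $x_\ell=h_\ell v_\ell$ for $1\le\ell\le L$, and $x_{L+1}=8th_L$. The recursion becomes

$$
1=h_0+\frac{zx_1}{16},\qquad h_{\ell-1}=h_\ell+\frac{4L}\ell zx_\ell,\qquad x_\ell=h_\ell+\Big(z-\frac\ell k\Big)\frac{x_{\ell+1}}8 . \tag{7}
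$$

Solving from $\ell=L$ toward the root gives

$$
\Delta:=1/h_L=D(z)+E(z)\,t .
$$

Here $D$ and $E$ are polynomials independent of $\eta$, with $|D|_8,|E|_8\le\prod_{\ell\le L}O(L/\ell)=e^{O(L)}$. The degree of $D$ is $L$, and its leading coefficient is at least $\prod_\ell(4L/\ell)\ge1$.

All roots of $D$ lie in $|z|<1$. To see this, run (4) with $t=0$ at a complex $z$ with $|z|\ge1$, starting from $v_L=1$. If $|v_\ell|\ge\frac12$, then $1/r_\ell\ne0$ and $|r_\ell v_\ell|\le1/(2|z|)$. This gives $|v_{\ell-1}-1|\le\frac18$ for $\ell>1$, and finally $|1/h_0-1|\le\frac1{32}$. So $D(z)=h_0^{-1}\prod_\ell r_\ell^{-1}\ne0$.

From now on, $\|\cdot\|_J$ means $\|\cdot\|_{L+1,J}$. Fix $C_1$ large enough that

$$
\|\Delta^2-D^2\|_J\le\tfrac12 . \tag{8}
$$

In particular, $\|\Delta^2\|_J\le e^{O(L)}$. Write $\Pi=(j)_{L+1}/k^{L+1}$.

**Lemma 6.** *Let $4k\le J'\le J$ and $g\in\mathcal A_{L+1}$. There are $g'\in\mathcal A_{L+1}$ and a score $F$ of $\mathcal T(J,M)$, using only nodes deeper than $L$, such that*

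$$
\Pi g/\Delta^2=F+\Pi g'\qquad(L<j\le k),
$$

$$
\operatorname{cost}(F)\le e^{O(\sqrt{LM})}\|g\|_J,\qquad\|g'\|_{J'}\le e^{O(\sqrt{LM})}(J'/J)^{M-L}\|g\|_J .
$$

*If $M=k$, then $g'=0$.*

*Proof.* *Step 1: the branch cancels sizes up to $M$.* Let $\pi_\ell(j)=(j-L-1)_{\ell-L-1}$ and $\bar r_\ell=r_{L+1}\cdots r_\ell$. Start from $g_{L+1}=g/r_{L+1}^2$, and define successively

$$
g_\ell=q_\ell+(j-\ell)\tilde g_\ell,\qquad g_{\ell+1}=\tilde g_\ell/r_{\ell+1}^2,
$$

where $q_\ell=g_\ell(\ell)$. Reading a product with $\pi_\ell$ as zero for $j<\ell$, we obtain

$$
g=\sum_{\ell=L+1}^Mq_\ell\pi_\ell\bar r_\ell^2+g^*,\qquad g^*=\pi_{M+1}\bar r_M^2\tilde g_M .
$$

By Lemma 5(a),(b) and (6), both $|q_\ell|\pi_\ell(J)$ and $\|g^*\|_J$ are at most $e^{O(\sqrt{LM})}\|g\|_J$. The expansion of $g^*$ has no terms of degree below $M-L$. Therefore

$$
\|g^*\|_{J'}\le(J'/J)^{M-L}\|g^*\|_J,
$$

and $g^*=0$ if $M=k$. On the branch,

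$$
\mu_{\ell\ell}=k^{L+1}\Omega_\ell\,\frac{\Pi\,\pi_\ell\,\bar r_\ell^2}{\Delta^2},\qquad k^{L+1}\Omega_\ell\ge\frac{e^{-O(\sqrt{LM})}}{\pi_\ell(J)} .
$$

So $\Pi(g-g^*)/\Delta^2$ is a score of the stated cost.

*Step 2: the leaves remove the denominator.* Let $W=(z+\beta_1)\prod_{\nu=1}^{2L}(z+\beta_\nu)$. Then $\|W\|_{J'}\le e^{O(L)}$ and $\|1/W\|_{J'}\le1$. By (8), Lemma 5(c) applies at radius $J'$ with $P=D^2$. It gives

$$
Wg^*=\Delta^2g''+Y,\qquad\deg Y<2L,\qquad\|g''\|_{J'},\,|Y|_8\le e^{O(L)}\|g^*\|_{J'} .
$$

Put $g'=g''/W$, which has the stated norm. By partial fractions,

$$
\frac{g^*}{\Delta^2}=g'+\sum_{\nu=1}^{2L}\frac{c_\nu}{\Delta^2(z+\beta_1)(z+\beta_\nu)},
$$

where

$$
|c_\nu|=\frac{|Y(-\beta_\nu)|}{(8/L)^{2L-1}(\nu-1)!\,(2L-\nu)!}\le e^{O(L)}\|g^*\|_{J'} .
$$

After multiplication by $\Pi$, the $\nu$th term equals $c_\nu8^L(\eta\beta_1\beta_\nu)^{-1}\mu_{a_1a_\nu}$. These terms also form a score of the stated cost. ∎

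### D. A Score That Small Coalitions Cannot See

**Lemma 7.** *There are an absolute integer $C_2\ge2$ and a score $f$ of cost at most $1$ such that $f(j)=0$ for $1\le j\le k$, $|f(j)|\le1$ for $j>k$, and $f(j)\ge e^{-O(L)}$ for $j\ge C_2k$.*

*Proof.* Let $\Lambda\ge2$ be an integer constant chosen below, and put

$$
J_b=4k(1+2^{-b}),\qquad M_b=\min\{k,\,4^b\Lambda^2L\}\qquad(b=0,1,\dots).
$$

Start with the score $1-h_0^2$ of $\mathcal T(J_0,M_0)$, or of the bare stem if $L=k$.

*Step 1: the stem cancels sizes up to $L$.* Consider quadratic forms whose coefficients are polynomials in $z$. The *size* of a form is the sum of $|\cdot|_8$ over its coefficients. By (7),

$$
1-h_0^2=\frac{zx_1}{16}\Big(2h_0+\frac{zx_1}{16}\Big)=z\,V_1(h_1,x_1),
$$

where $V_1$ has size $O(L)$.

Given $V_\ell$, substitute for $x_\ell$ using (7). Then divide the coefficient of $h_\ell^2$ by $z-\ell/k$, with remainder $q_\ell$. This division does not increase $|\cdot|_8$. We get

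$$
V_\ell(h_\ell,x_\ell)=q_\ell h_\ell^2+(z-\ell/k)\,V'_\ell(h_\ell,x_{\ell+1}),
$$

where $|q_\ell|$ and the size of $V'_\ell$ are at most a constant times the size of $V_\ell$. For $\ell<L$, substitute for $h_\ell$ to turn $V'_\ell$ into $V_{\ell+1}(h_{\ell+1},x_{\ell+1})$. This multiplies the size by $O(L^2/(\ell+1)^2)$. Hence

$$
1-h_0^2=\sum_{\ell=1}^L8^\ell q_\ell\,\mu_{\ell\ell}+\frac{\Pi\,g^{(0)}}{\Delta^2},\qquad|q_\ell|\le\frac{C^\ell L^{2\ell-1}}{(\ell!)^2}, \tag{9}
$$

where $g^{(0)}=V'_L(1,8t)$ and $\|g^{(0)}\|_{J_0}\le e^{O(L)}$. The sum in (9) has cost $e^{O(L)}$. For $j\le L$, the process stops at $\ell=j$ and the last term is absent. If $L=k$, skip Step 2.

*Step 2: iteration cancels the remaining sizes.* At stage $b$, apply Lemma 6 to $g^{(b)}$ in $\mathcal T(J_b,M_b)$, with $J'=J_{b+1}$. Call the resulting score $F_b$. Stop if $M_b=k$. Otherwise, let $g^{(b+1)}$ be $g'$ times the $\Delta^2$ of the next template.

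Write $e_b=\|g^{(b)}\|_{J_b}$. We have $J_{b+1}/J_b\le\exp(-2^{-b-2})$. So, for a constant $C_3$ independent of $\Lambda$,

$$
\operatorname{cost}(F_b)\le e^{C_32^b\Lambda L}e_b,\qquad e_{b+1}\le e^{2^bL(C_3\Lambda-\Lambda^2/8)}e_b .
$$

Choose $\Lambda$ with $\Lambda^2/8\ge3C_3\Lambda+1$. Then $e_b\le e_0$ and $\operatorname{cost}(F_{b+1})\le e^{-2^bL}e_0$. The total cost is $e^{O(L)}$, and

$$
f_0=1-h_0^2-\sum_{\ell=1}^L8^\ell q_\ell\,\mu_{\ell\ell}-\sum_bF_b
$$

vanishes exactly on $\{1,\dots,k\}$.

*Step 3: the score survives at large sizes.* Let $z\ge1$. Since $v_1\ge1$, we have $zr_1v_1\ge1/(5L)$, and so $1\ge1-h_0^2\ge1/(81L)$.

On the stem, $h_\ell\le\ell!/(4Lz)^\ell$. By (9), this gives $8^\ell|q_\ell|\mu_{\ell\ell}\le(C/z)^\ell/L$.

In each template, $\mu_{LL}\le(128z)^{-L}$ and $v_L-1\le\sum_c\omega_c\tau_c\le64$. By (5), $|F_b(j)|\le\operatorname{cost}(F_b)\,z^{-L}$. Therefore

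$$
\big|f_0-(1-h_0^2)\big|\le\frac1L\sum_{\ell=1}^L(C/z)^\ell+e^{O(L)}z^{-L}.
$$

This is at most $e^{O(L)}$ for $z\ge1$. For a large constant $C_2$, it is at most $1/(162L)$ when $z\ge C_2$. Dividing $f_0$ by $e^{O(L)}$ gives $f$. ∎

### E. Indistinguishable Federations

**Theorem 3.** *Let $0<\lambda\le\frac12$, $k\ge1$ and $n\ge C_2k$. There are two instances of Definition 1, differing only in their training labels, whose utilities agree on all coalitions of size at most $k$. For all but at most one client, their Shapley values differ by at least $c\lambda^{-1}e^{-C\lambda k}\ln(n/k)/n$.*

*Proof.* Write the score of Lemma 7 as $f=\sum_bw_b\,\vartheta_b^\top Q_b\vartheta_b$. Here $b$ ranges over templates, $\|Q_b\|\le1$, $w_b\ge0$ and $\sum_bw_b\le1$. Put $Q=\bigoplus_bQ_b$ and $\psi_S=\bigoplus_b\sqrt{w_b}\,\vartheta_b$.

Give each client the direct sum of two copies of all these designs. For $\sigma\in[-1,1]^n$, client $i$ has root labels $\sigma_i\sqrt{w_b/2}$ in the first copy and $\sqrt{w_b/2}$ in the second. Then $\|X_i\|,\|y_i\|\le1$. By Lemma 4,

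$$
\theta_S=(\bar\sigma_S\psi_S,\ \psi_S)/\sqrt{8\lambda}.
$$

Take $y_0=0$, and choose $X_0$ with

$$
X_0^\top X_0=\frac12\begin{pmatrix}I&-Q\\-Q&I\end{pmatrix}.
$$

This matrix lies between $0$ and $I$. The utility is

$$
U_\sigma(S)=\frac{2\bar\sigma_Sf(|S|)-(1+\bar\sigma_S^2)\|\psi_S\|^2}{16\lambda}.
$$

Hence $U_\sigma(S)-U_{-\sigma}(S)=\bar\sigma_Sf(|S|)/(4\lambda)$, which vanishes for $|S|\le k$.

Let $\alpha=e^{-O(L)}$ be the lower bound in Lemma 7. We choose $\sigma$ in two ways.

*Case 1: $\alpha\ln(n/k)<4\ln C_2$.* Take every $\sigma_i=1$. The Shapley values then differ by

$$
\frac{f(n)}{4\lambda n}\ge\frac{\alpha^2\ln(n/k)}{16\lambda n\ln C_2}.
$$

*Case 2: $\alpha\ln(n/k)\ge4\ln C_2$.* Take equally many entries $+1$ and $-1$, with one zero if $n$ is odd. We have

$$
\sum_{j<n}\frac{f(j)}j\ge\alpha\ln\frac n{C_2k}-\ln C_2\ge\frac\alpha2\ln\frac nk .
$$

By Lemma 1, the Shapley values differ by at least $\alpha\ln(n/k)/(8\lambda n)$ whenever $\sigma_i\ne0$.

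Since $L\le128\lambda k+1$, both cases give the claim. ∎

A $k$-local valuation gives the same answer on both instances. On one of them it errs by at least half the gap, and the same holds in expectation if it is randomized. Together with Theorem 1, this proves (1). Solving (1) for $k$ gives the size of key combinations.

**Corollary 1.** *Let $0<\lambda\le\frac12$, and let $\varepsilon$ be below a small absolute constant. The least $k$ such that $\mathcal E(n,k,\lambda)\le\varepsilon\ln(n/k)/n$ for all $n\ge C_2k$ is*

$$
\Theta\Big(\frac1\lambda\ln\frac1{\lambda\varepsilon}\Big).
$$

**Takeaways.** *(i)* The necessary coalition size is set by conditioning and accuracy. It does not grow with the number of clients. *(ii)* The obstruction is not caused by large utilities. Since $\lambda\|\theta_S\|^2\le\max_i\|y_i\|^2$, multiplying the labels above by $\sqrt\lambda$ places all utilities in $[-1,0]$. The lower bound loses only its prefactor $1/\lambda$.

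## VI. Related Work

### A. Shapley Value Based Data Valuation

The closest work is that of Wei et al. [1], which poses the key combinations conjecture. Watson et al. [6] also favor small coalitions, using stability bounds of order $1/j$ on marginal contributions. Such bounds control the unseen strata only up to order $\ln(n/k)/n$. Theorem 1 gains an exponential factor over this.

Tamine et al. [7] identify the leading term of the SV for smooth utilities, with remainder $O(1/n)$. SCALE [9] expands utilities around reference models at several coalition sizes. Uribarri and Matakos [8] compute exact values from very small and very large coalitions when the game has bounded interaction order. Ridge utilities have no such bound. General sampling estimators [5] use coalitions of all sizes. We know of no earlier matching bounds on the coalition size needed for a learning problem.

### B. Extrapolation and Lower-Bound Techniques

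Algorithm 1 applies Richardson extrapolation to Owen's integral [10]. Expansion in the inverse sample size is a standard tool for bias reduction [11]–[13]. The proof of Theorem 2 follows the Taylor expansion approach of Chassagneux, Szpruch and Tse [11], with explicit dependence on the order. The decomposition in Lemma 3 is the usual one into raising, lowering and degree-preserving parts.

Recovering a global quantity from small subsets is also the subject of approximate inclusion–exclusion [14]. Our subset-indexed features resemble Belovs's learning graphs [15]. Lemma 5(c) is a form of Weierstrass division. Trading radius for accuracy, as in Lemma 7, is familiar from Nash–Moser iteration [16].

## VII. Conclusion

Small coalitions do determine data values in federated ridge regression, provided they are reweighted. The error decays exponentially at a rate proportional to $\lambda$, and no valuation can improve this rate beyond a constant factor.

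These results are worst-case, and we have not optimized the constants or tested the rule empirically. The hard instances have dimension $n^{O(k)}$, so smaller coalitions may suffice in low dimension. The lower bound concerns valuers that see utilities, rather than data or model parameters. For general analytic learners, the optimal dependence on $\rho$ remains open.
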